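# A closedness condition for DC programs with convex constraints: a short proof of its characterizations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the closedness condition (CC) for a proper lower semicontinuous convex function and a cone-convex system in locally convex spaces. The constraint set and the cone are closed and convex, the scalarized constraints are lower semicontinuous, and the function is finite at some feasible point. In this setting Dinh, Nghia and Vallet proved that (CC) is equivalent to an exact conjugate formula and to a formula for approximate subdifferentials. We give a short proof of their theorem under the same assumptions. Each of the three statements says that the same two sets of affine functions coincide. For (CC) this follows from a separation argument, and for the two formulas it follows from the definitions. No closure formula for epigraphs and no perturbation function is needed. Toland-Fenchel-Lagrange duality under (CC) then takes a few lines.

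**Keywords:** DC programs, closedness conditions, affine minorants, approximate subdifferentials, Toland-Fenchel-Lagrange duality.

**AMS:** 90C25, 90C26, 90C46, 49N15.

## 1 Introduction

The problem behind this note is the DC program

$$(\mathrm P)\qquad \inf\ f(x)-g(x)\quad\text{subject to}\quad x\in C,\ \ h(x)\in -S.$$

Our standing assumptions are those of [8]. The spaces $X,Z$ are real, locally convex and Hausdorff, and their duals $X^*,Z^*$ carry the weak\* topologies. The set $C\subset X$ and the cone $S\subset Z$ are closed and convex. The functions $f,g:X\to\mathbb R\cup\{+\infty\}$ are proper, convex and lower semicontinuous (l.s.c.). The mapping $h:X\to Z$ is $S$-convex, so that $\lambda h:=\lambda\circ h$ is convex for each $\lambda$ in

$$S^+:=\{\lambda\in Z^*\mid \lambda(s)\ge0\ \text{ for all } s\in S\},$$

and these functions $\lambda h$ are assumed to be l.s.c. Finally, the feasible set $A:=C\cap h^{-1}(-S)$ meets $\operatorname{dom}f$. We use the convention $(+\infty)-(+\infty)=+\infty$.

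With $\varphi^*$ the conjugate of $\varphi$ and $\delta_D$ the indicator function of $D$, put

$$F:=f+\delta_A,\qquad K:=\bigcup_{\lambda\in S^+}\operatorname{epi}(\lambda h)^*+\operatorname{epi}\delta_C^*,\qquad E:=\operatorname{epi}f^*+K.$$

The **closedness condition**, which goes back to Burachik and Jeyakumar [5], reads

$$\textbf{(CC)}\qquad E\ \text{ is weak}^*\text{-closed in } X^*\times\mathbb R.$$

The main theorem of Dinh, Nghia and Vallet [8, Theorem 3.1] characterizes (CC) by a formula for $F^*$ and by a formula for $\partial_\epsilon F$. Their duality theorems, Farkas lemmas and optimality conditions for (P) rest on it. The formula for $F^*$ expresses stable strong Fenchel-Lagrange duality, which was also characterized by Boţ, Grad and Wanka [3].

We know of two routes to this theorem. The proof in [8] quotes two closure theorems from earlier work,

$$\operatorname{epi}(f+\delta_A)^*=\operatorname{cl}(\operatorname{epi}f^*+\operatorname{epi}\delta_A^*),\qquad \operatorname{epi}\delta_A^*=\operatorname{cl}K. \tag{1}$$

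It then runs through a cycle of implications, treating separately the two inequalities of the first formula and the two inclusions of the second. The closure of $E$ is still computed in such stages in the recent paper [7, Lemmas 5–8], for constraints given by a linear operator.

The other route is perturbation theory [1, 2, 4]. One builds a function $\Phi$ on a product space and checks that it is proper, convex and jointly l.s.c. A generalized Moreau-Rockafellar theorem identifies $\Phi(\cdot,0)^*$ with the l.s.c. hull of a marginal function of $\Phi^*$. One then has to express $\operatorname{epi}\Phi^*$ and $\partial_\epsilon\Phi$ in terms of $f$, $h$ and $C$.

The proof below dispenses with (1), with $\Phi$, and with closures and l.s.c. hulls altogether. We regard $E$ as a set of affine functions and note that its pointwise supremum is $F$. We then show that each of the three statements means that *$E$ is the set of all continuous affine minorants of $F$*. The theorem is that of [8] and the tools are classical; the contribution is the shorter argument. The origins of its ideas are given after the proof.

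Section 2 contains notation and the textbook facts we use. Section 3 proves the characterizations of (CC). Section 4 deduces the duality theorems of [8] for (P).

## 2 Preliminaries

For a proper function $\varphi:X\to\mathbb R\cup\{+\infty\}$, the **conjugate** is $\varphi^*(u):=\sup_{x\in X}\{u(x)-\varphi(x)\}$. It never takes the value $-\infty$. For $\bar x\in\operatorname{dom}\varphi$ and $\epsilon\ge0$, the **$\epsilon$-subdifferential** is

$$\partial_\epsilon\varphi(\bar x):=\{u\in X^*\mid u(x-\bar x)+\varphi(\bar x)-\epsilon\le\varphi(x)\ \text{ for all }x\in X\}.$$

The function $\delta_D$ equals $0$ on $D$ and $+\infty$ elsewhere, and $N_\epsilon(D,\bar x):=\partial_\epsilon\delta_D(\bar x)$.

**We identify $(u,r)\in X^*\times\mathbb R$ with the affine function $x\mapsto u(x)-r$**, and call $u$ its slope. This identification is linear, and it turns the topology of $X^*\times\mathbb R$ into that of pointwise convergence. Let $M(\varphi)$ be the set of continuous affine functions $a\le\varphi$. The two definitions above then say that

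$$\operatorname{epi}\varphi^*=M(\varphi), \tag{2}$$

and that, if $a$ has slope $u$ and $a(\bar x)=\varphi(\bar x)-\epsilon$ with $\epsilon\in\mathbb R$,

$$a\in M(\varphi)\iff \epsilon\ge0\ \text{ and }\ u\in\partial_\epsilon\varphi(\bar x). \tag{3}$$

The dual of $X^*$ with its weak\* topology is $X$ [13, Theorem 3.10]. So a continuous linear form on $X^*\times\mathbb R$ can be written $L(u,r)=u(y)-tr$ with $y\in X$ and $t=L(\mathbf 1)$, where $\mathbf 1=(0,-1)$ is the constant function $1$. In particular,

$$L(\mathbf 1)=1\ \Longrightarrow\ L \text{ is the evaluation } a\mapsto a(y)\text{ at some } y\in X. \tag{4}$$

We need two more textbook facts.

**Lemma 2.1** [13, Theorem 3.4(b)] *If $D$ is a nonempty closed convex subset of a real locally convex space and $p\notin D$, then $\sup_D L<L(p)$ for some continuous linear form $L$.*

**Lemma 2.2** [9, Chapter I, Proposition 3.1] *A proper l.s.c. convex function $\varphi$ on $X$ is the pointwise supremum of $M(\varphi)$. In particular, $M(\varphi)\ne\emptyset$.*

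## 3 Characterizations of (CC) through affine minorants

The equivalence of (i), (ii) and (iii) below is [8, Theorem 3.1]. We compare each of them with (iv).

**Theorem 3.1** *Under the standing assumptions of Section 1, each of the following statements implies the others.*

*(i) (CC) is satisfied.*

*(ii) For every $x^*\in X^*$,*

$$(f+\delta_A)^*(x^*)=\min_{\lambda\in S^+,\ u,v\in X^*}\big[f^*(u)+(\lambda h)^*(v)+\delta_C^*(x^*-u-v)\big], \tag{5}$$

*the minimum being attained.*

*(iii) For every $\bar x\in A\cap\operatorname{dom}f$ and every $\epsilon\ge0$,*

$$\partial_\epsilon(f+\delta_A)(\bar x)=\bigcup_{\lambda\in S^+}\ \bigcup_{\substack{\epsilon_1,\epsilon_2,\epsilon_3\ge0\\ \epsilon_1+\epsilon_2+\epsilon_3=\epsilon+\lambda h(\bar x)}}\big\{\partial_{\epsilon_1}f(\bar x)+\partial_{\epsilon_2}(\lambda h)(\bar x)+N_{\epsilon_3}(C,\bar x)\big\}. \tag{6}$$

*(iv) $E=M(F)$.*

**Proof.** By (2), $E$ consists of the sums $a_1+a_2+a_3$ of continuous affine functions with

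$$a_1\le f,\qquad a_2\le\lambda h,\qquad a_3\le\delta_C\qquad\text{for some }\lambda\in S^+.$$

These conditions are preserved by convex combinations of $(a_1,a_2,a_3,\lambda)$, so $E$ is convex. By Lemma 2.2, $E$ is nonempty and

$$\sup_{b\in E}b(x)=f(x)+\sup_{\lambda\in S^+}\lambda h(x)+\delta_C(x)=F(x)\qquad(x\in X). \tag{7}$$

Indeed, the supremum over $\lambda$ is $0$ if $h(x)\in-S$. Otherwise Lemma 2.1, applied to the cone $-S$, gives $\lambda\in S^+$ with $\lambda h(x)>0$, and the supremum is $+\infty$. In particular, $E\subset M(F)$.

[(i) $\Longleftrightarrow$ (iv)] The set $M(F)$ is closed under pointwise limits in $X^*\times\mathbb R$, so (iv) implies (i). Conversely, let $E$ be closed and let $a\notin E$. Lemma 2.1 gives a continuous linear form $L$ with

$$\sup_{b\in E}L(b)<L(a). \tag{8}$$

Since $b-t\mathbf 1\in E$ for all $b\in E$ and $t\ge0$, we have $L(\mathbf 1)\ge0$. Pick $\bar x\in\operatorname{dom}F$. As $b(\bar x)\le F(\bar x)<+\infty$ for all $b\in E$, inequality (8) remains true when $L$ is replaced by $b\mapsto L(b)+\eta\,b(\bar x)$ with $\eta>0$ small. We may therefore assume that $L(\mathbf 1)>0$ and, after scaling, that $L(\mathbf 1)=1$. By (4), $L$ is the evaluation at a point $y$. By (7), inequality (8) now reads $F(y)<a(y)$, so $a\notin M(F)$.

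[(ii) $\Longleftrightarrow$ (iv)] By the definition of $E$, a pair $(x^*,r)$ lies in $E$ exactly when the bracket in (5) is at most $r$ for some $\lambda,u,v$. By (2), it lies in $M(F)$ exactly when $F^*(x^*)\le r$. These two conditions agree for all real $r$ if and only if $F^*(x^*)$ is the least value of the bracket. This includes the case $F^*(x^*)=+\infty$, where both assertions mean that the bracket is identically $+\infty$.

[(iii) $\Longleftrightarrow$ (iv)] Fix any $\bar x\in A\cap\operatorname{dom}f$. Given $x^*\in X^*$ and $\epsilon\ge0$, let $a$ be the affine function with slope $x^*$ and $a(\bar x)=f(\bar x)-\epsilon$. Every member of $M(F)$, and hence of $E$, has this form. By (3), $a\in M(F)$ exactly when $x^*$ belongs to the left side of (6).

Three affine functions with slopes $u,v,w$ and values $f(\bar x)-\epsilon_1$, $\lambda h(\bar x)-\epsilon_2$, $-\epsilon_3$ at $\bar x$ add up to $a$ if and only if

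$$u+v+w=x^*\qquad\text{and}\qquad\epsilon_1+\epsilon_2+\epsilon_3=\epsilon+\lambda h(\bar x).$$

So, by (3) applied to $f$, $\lambda h$ and $\delta_C$, we have $a\in E$ exactly when $x^*$ belongs to the right side of (6). Hence (iv) is equivalent to the validity of (6) at $\bar x$ for all $\epsilon\ge0$. □

The ideas in this proof have the following sources.

- The sets $M(\varphi)$ are the support sets of abstract convexity, in the sense of Kutateladze and Rubinov [12]. Jeyakumar, Rubinov and Wu [11] related their additivity to conjugate and subdifferential formulas for sums.
- Statement (iv), in terms of epigraphs, occurs in [8, (9)], where it is derived from (CC) by means of (1).
- Relation (3) is a form of Jeyakumar's description of $\operatorname{epi}\varphi^*$ [10], also used in [8].
- Identity (7) corresponds to computing the conjugate of the dual value function in perturbation theory; see [1] and [6, (3.4)].
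- Tilting a separating hyperplane is the classical device in the proof of the Fenchel-Moreau theorem. The step (i) $\Rightarrow$ (iv) is that argument, applied directly to $E$.

The proof also shows that (iii) need only be checked at one point of $A\cap\operatorname{dom}f$.

For use in the next section, we record that the terms in (5) can be grouped. Given $x^*\in X^*$, set

$$\begin{aligned}
D_1(x^*;\lambda,u,v)&:=f^*(u)+(\lambda h)^*(v)+\delta_C^*(x^*-u-v),\\
D_2(x^*;\lambda,u)&:=f^*(u)+(\lambda h+\delta_C)^*(x^*-u),\\
D_3(x^*;\lambda,u)&:=(f+\delta_C)^*(u)+(\lambda h)^*(x^*-u),\\
D_4(x^*;\lambda)&:=(f+\lambda h+\delta_C)^*(x^*).
\end{aligned}$$

Below, minima and maxima involving $D_k(x^*;\cdot)$ are taken over those of the variables $\lambda\in S^+$, $u,v\in X^*$ that occur in it.

**Corollary 3.1** *If (CC) is satisfied, then $F^*(x^*)=\min D_k(x^*;\cdot)$ for all $x^*\in X^*$ and $k=1,2,3,4$.*

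**Proof.** We have $f+\lambda h+\delta_C\le F$ for $\lambda\in S^+$, and the definition of the conjugate gives $(\varphi+\psi)^*(u+v)\le\varphi^*(u)+\psi^*(v)$. Hence, for all $\lambda,u,v$,

$$F^*(x^*)\le D_4(x^*;\lambda)\le D_2(x^*;\lambda,u)\le D_1(x^*;\lambda,u,v),$$

and the same chain holds with $D_3(x^*;\lambda,x^*-v)$ in place of $D_2(x^*;\lambda,u)$. At a minimizer in (5), all these inequalities are equalities. □

## 4 Toland-Fenchel-Lagrange duality for the problem (P)

We now return to the DC program. In the next statement, the case $k=4$ is [8, Theorem 4.1], and the cases $k=1,2,3$ make up [8, Theorem 4.2].

**Theorem 4.1** (Toland-Fenchel-Lagrange duality) *Under the standing assumptions and (CC), for $k=1,2,3,4$,*

$$\inf(\mathrm P)=\inf_{x^*\in X^*}\ \max\big\{g^*(x^*)-D_k(x^*;\cdot)\big\}.$$

**Proof.** By our convention, feasible points outside $\operatorname{dom}f$ contribute $+\infty$ to the left side, and points $x^*\notin\operatorname{dom}g^*$ contribute $+\infty$ to the right side. Both may be ignored. Lemma 2.2 and (2) give $g(x)=\sup_{x^*\in\operatorname{dom}g^*}\{x^*(x)-g^*(x^*)\}$. Exchanging two infima, we obtain

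$$\inf(\mathrm P)=\inf_{x\in\operatorname{dom}F}\ \inf_{x^*\in\operatorname{dom}g^*}\{F(x)-x^*(x)+g^*(x^*)\}=\inf_{x^*\in\operatorname{dom}g^*}\{g^*(x^*)-F^*(x^*)\}.$$

Corollary 3.1 completes the proof. □

The exchange of infima is Toland's argument [14].

## References

[1] Boţ R.I.: Conjugate duality in convex optimization, Lecture Notes in Economics and Mathematical Systems 637, Springer, Berlin (2010)

[2] Boţ R.I., Grad S.-M.: Lower semicontinuous type regularity conditions for subdifferential calculus, Optim. Methods Softw., 25, 37-48 (2010)

[3] Boţ R.I., Grad S.-M., Wanka G.: New regularity conditions for strong and total Fenchel-Lagrange duality in infinite dimensional spaces, Nonlinear Anal., 69, 323-336 (2008)

[4] Boţ R.I., Grad S.-M., Wanka G.: Generalized Moreau-Rockafellar results for composed convex functions, Optimization, 58, 917-933 (2009)

[5] Burachik R.S., Jeyakumar V.: A dual condition for the convex subdifferential sum formula with applications, J. Convex Anal., 12, 279-290 (2005)

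[6] Dinh N., Goberna M.A., López M.A., Volle M.: Characterizations of robust and stable duality for linearly perturbed uncertain optimization problems, arXiv:1803.04673 (2018)

[7] Dinh N., Goberna M.A., Volle M.: Primal and dual characterizations for Farkas type lemmas in terms of closedness criteria, arXiv:2503.04226 (2025)

[8] Dinh N., Nghia T.T.A., Vallet G.: A closedness condition and its applications to DC programs with convex constraints, Optimization, 59, 541-560 (2010)

[9] Ekeland I., Temam R.: Convex analysis and variational problems, North-Holland, Amsterdam (1976)

[10] Jeyakumar V.: Asymptotic dual conditions characterizing optimality for infinite convex programs, J. Optim. Theory Appl., 93, 153-165 (1997)

[11] Jeyakumar V., Rubinov A.M., Wu Z.Y.: Generalized Fenchel's conjugation formulas and duality for abstract convex functions, J. Optim. Theory Appl., 132, 441-458 (2007)

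[12] Kutateladze S.S., Rubinov A.M.: Minkowski duality and its applications, Russian Math. Surveys, 27(3), 137-191 (1972)

[13] Rudin W.: Functional analysis, 2nd edition, McGraw-Hill, New York (1991)

[14] Toland J.F.: Duality in nonconvex optimization, J. Math. Anal. Appl., 66, 399-415 (1978)
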